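# Exact minimax risk and a tail threshold in functional generalized linear models with unrestricted covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction in a functional generalized linear model whose coefficient lies in a known Sobolev-type ellipsoid of smoothness $s$ and radius $L$. The law of the predictor $X$ is restricted only through $\|X\|$, and the risk is maximized over this law and over the coefficient. When $\|X\|$ is bounded, the minimax risk is asymptotic to $\mathcal C n^{-(2s+1)/(2s+2)}$, and we compute $\mathcal C$. We then allow tails that decrease faster than every power, under a regularity condition on the family. The answer depends on a limiting index $\tau$, which compares the decay of the Fisher information with that of the tails. If $\tau<1/(2s+1)$, the rate is unchanged and we again obtain the exact constant. Otherwise the risk is $n^{-1/(1+\tau)+o(1)}$. In logistic and Poisson regression with a bound on $Ee^{\lambda\|X\|}$, the rate of the bounded case holds if and only if $\lambda>(2s+1)L$.

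*AMS subject classifications:* 62G08; 62G20; 62C20; 62J12

*Keywords:* Functional data; Least favourable design; Minimax constant; Penalized likelihood; Unbounded predictors

## 1. Introduction

Spectra, recorded signals and other curves are often used to predict a class label or a count. The functional generalized linear model does this through the inner product of the curve with an unknown coefficient function. Marx and Eilers [16] fitted it by penalized splines, and Cardot and Sarda [7] bounded the prediction error of an estimator of this kind. Their theorem requires no rate of decay for the eigenvalues of the covariance operator, but the curve must be almost surely bounded. For a coefficient of Hölder smoothness $p$ it gives $O_P(n^{-2p/(2p+1)})+O(\rho)$, where the smoothing parameter $\rho$ is of larger order than $n^{-1/2}$. They left the question of optimality open.

Faster rates have been found since. In the linear model, Crambes et al. [8] proved minimax rates which reduce to $n^{-(2s+1)/(2s+2)}$ for a coefficient with $s$ derivatives and the roughest curves they consider. Cai and Yuan [6] expressed the rate through the spectrum of an operator that combines the covariance and the penalty. For exponential families, Du and Wang [10] and Shang and Cheng [21] work under spectral and moment conditions, and Dou et al. [9] with Gaussian curves. The recent bounds of Wu et al. [25] assume polynomial spectral decay and projections that are sub-Gaussian on the scale of their own variance.

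Exact constants go back to Pinsker [20]. Efromovich [11] obtained them for general likelihoods and a scalar covariate. Meister [17] did so in the Gaussian functional linear model, for ellipsoids tied to the eigenfunctions of the covariance. For an arbitrary given design law in a linear model, Pathak et al. [18] determine the minimax risk up to a universal factor.

Here the covariance is left unrestricted, in the spirit of [7]. We determine the minimax risk over an ellipsoid and over all bounded predictors, including its constant. We then replace boundedness by a tail condition and locate the point at which the rate deteriorates. To our knowledge the threshold is new, and the constant is new even in the linear model.

Section 2 describes the model. Section 3 gives the estimator and the results, which are discussed in Section 4 and proved in Section 5.

## 2. The model and the class of predictors

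Let $H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in H\times\mathbb R$. As in [7,22], the conditional law of $Y$ given $X$ is

$$\exp\{b_1(\eta)y+b_2(\eta)\}\,\nu(dy),\qquad \eta=\langle\alpha,X\rangle. \tag{1}$$

The family is defined for all real $\eta$, the measure $\nu$ is not concentrated at one point, and $b_1$ is twice continuously differentiable with $b_1'>0$. The mean is $b_3=-b_2'/b_1'$, the variance is $b_3'/b_1'$, and the Fisher information $I=b_1'b_3'$ is continuous and positive.

The loss is that of [7], namely $\|f\|_2^2=E\langle f,X\rangle^2$. We do not require a concave log-likelihood, a centred predictor or an injective covariance operator. The coefficient is then identified up to functions with $\|f\|_2=0$, which the loss ignores.

Fix an orthonormal basis $(e_j)$ of $H$ and weights $1=a_1\le a_2\le\cdots$ with $a_j/j^s\to a$, where $a,s>0$. Our smoothness condition is

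**(A.1)** $\ \alpha\in\mathcal E=\{f:\ \|f\|_{\mathcal E}^2=\sum_j a_j^2\langle f,e_j\rangle^2\le L^2\}$.

The Sobolev ball $\|f\|^2+\|f^{(m)}\|^2\le L^2$ is an example, with $s=m$ and $a=\pi$.

The law of $X$ ranges over the class $\mathcal P$ defined by

**(A.2)** $\ E\Psi(\|X\|)\le1$.

In the *bounded case*, $\Psi=0$ on $[0,C_1]$ and $\Psi=\infty$ beyond, so that (A.2) means $\|X\|\le C_1$ almost surely. In the *unbounded case*, $\Psi$ is finite, continuous and nondecreasing, $\Psi(0)=0$, and $\log\Psi(t)/\log t\to\infty$.

Put $I_*(t)=\min_{|\eta|\le Lt}I(\eta)$. In the unbounded case only, we also assume

**(A.3)** For some $q\ge0$, the functions $\log b_1'$ and $\log b_3'$ are Lipschitz on $[-t,t]$ with constant $O(t^q)$ as $t\to\infty$, and the following limit exists in $[0,\infty]$:

$$\tau=\lim_{t\to\infty}\frac{\log(1/I_*(t))}{\log\Psi(t)}.$$

The Lipschitz condition holds for Gaussian, logistic, probit and Poisson regression, and for gamma regression with logarithmic link.

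The object of study is

$$\mathcal R_n=\inf_{\hat\alpha}\ \sup_{P\in\mathcal P}\ \sup_{\alpha\in\mathcal E}E\|\hat\alpha-\alpha\|_2^2 .$$

Throughout, $\gamma=(2s+1)/(2s+2)$.

## 3. Estimating the functional coefficient

We first construct estimates $\tilde\eta_i$ of $\eta_i=\langle\alpha,X_i\rangle$, treating moderate and large curves separately, and then fit one coefficient to them. All choices below are made measurably.

There are two tuning parameters, $\varepsilon\in(0,1)$ and $K$. In the bounded case $K=C_1$. In the unbounded case we put $t_j=j^{1/(q+1)}$ and take $K=t_J$ for an integer $J$ with $\Psi(t_J)>0$.

Let $\delta(t,\varepsilon)>0$ be the largest $\delta\le1$ such that $b_1'$ and $b_3'$ each vary by a factor of at most $1+\varepsilon$ between points of $[-Lt-1,Lt+1]$ at most $\delta$ apart. Let $N$ be the least positive integer with $a_{N+1}^2\ge n$. We write $\mathbf X_i$ for the vector of the first $N$ coordinates of $X_i$, and $\mathbf A=\mathrm{diag}(a_1,\dots,a_N)$.

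**Step 1: curves with $\|X_i\|\le K$.** Put $\delta=\delta(K,\varepsilon)$. Since $\mathcal E$ is compact, the ball of radius $K$ has a finite Borel partition, independent of $n$, such that every $\langle f,\cdot\rangle$ with $f\in\mathcal E$ oscillates by at most $\delta/4$ on each cell.

In each cell, set aside the first $\lceil\log^2n\rceil$ observations, or all of them if there are fewer, and put $\tilde\eta_i=0$ for these. Let $S$ index the other observations in the ball. For $i\in S$, let $\bar Y_i$ be the mean of the responses set aside in the cell of $X_i$. Consider the closed convex set

$$\mathcal G=\{f\in\mathcal E:\ b_3(\langle f,X_i\rangle-\delta/2)\le\bar Y_i\le b_3(\langle f,X_i\rangle+\delta/2)\ \text{ for all } i\in S\}.$$

Let $g$ be its element of least norm $\|\cdot\|_{\mathcal E}$, with $g=0$ if $\mathcal G$ is empty. Define

$$\bar\eta_i=\langle g,X_i\rangle,\qquad r^2=L^2-\|g\|_{\mathcal E}^2,\qquad \mathbf G=\sum_{i\in S}\mathbf X_i\mathbf X_i',\qquad \mathbf F=\sum_{i\in S}I(\bar\eta_i)\mathbf X_i\mathbf X_i'.$$

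The penalty comes from a matrix $\hat{\boldsymbol\Sigma}$ that maximizes

$$\psi(\boldsymbol\Sigma)=\mathrm{tr}\{\mathbf G(\mathbf{Id}+\boldsymbol\Sigma\mathbf F)^{-1}\boldsymbol\Sigma\}\quad\text{over}\quad\boldsymbol\Sigma\succeq0,\ \ \mathrm{tr}(\mathbf A^2\boldsymbol\Sigma)\le r^2. \tag{2}$$

This is the least favourable moment matrix of linear minimax theory; see [18,19].

Let $\mu_i$ be the continuously differentiable function that equals $b_3$ on $[\bar\eta_i-\delta,\bar\eta_i+\delta]$ and is affine on either side. Put

$$\Lambda_i(\eta)=b_1'(\bar\eta_i)\int_{\bar\eta_i}^{\eta}\{Y_i-\mu_i(x)\}\,dx .$$

For a canonical link, $\Lambda_i$ is the log-likelihood on that interval, up to an additive constant. Let $\hat{\boldsymbol\theta}$ maximize

$$\sum_{i\in S}\Lambda_i(\bar\eta_i+\mathbf X_i'\boldsymbol\theta)-\tfrac12\boldsymbol\theta'\hat{\boldsymbol\Sigma}^{-1}\boldsymbol\theta \tag{3}$$

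over the range of $\hat{\boldsymbol\Sigma}$, on which the inverse is taken. The criterion is strongly concave, so the maximizer exists and is unique for every sample. For $i\in S$, let $\tilde\eta_i$ be $\bar\eta_i+\mathbf X_i'\hat{\boldsymbol\theta}$ truncated to $[-LK,LK]$.

**Step 2: larger curves.** Each nonempty shell $t_j<\|X_i\|\le t_{j+1}$, $j\ge J$, is treated separately by pairwise tests, in the manner of [2,5]. In this step $i$ runs over one shell. Let $m$ be its number of observations, and put

$$t=t_{j+1},\qquad\delta=\delta(t,1),\qquad\iota=I_*(t),\qquad\varrho^2=m^{1-\gamma}\iota^{-\gamma}.$$

Take $\mathcal N\subset\mathcal E$ of least cardinality such that, for each $\beta\in\mathcal E$, some $f\in\mathcal N$ satisfies

$$\max_i|\langle f-\beta,X_i\rangle|\le\delta/2,\qquad\sum_i\langle f-\beta,X_i\rangle^2\le\varrho^2. \tag{4}$$

For $f,h\in\mathcal N$, let $\bar x_i=\langle f+h,X_i\rangle/2$, and let $\Delta_i$ be $\langle h-f,X_i\rangle$ truncated to $[-\delta,\delta]$. Define

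$$T(h,f)=\sum_i\frac{\iota\Delta_i}{16\,b_3'(\bar x_i)}\{Y_i-b_3(\bar x_i)\}=-T(f,h).$$

Let $\hat f$ minimize $\max_{h\in\mathcal N}T(h,f)$ over $f\in\mathcal N$, and put $\tilde\eta_i=\langle\hat f,X_i\rangle$.

**Step 3.** The estimator $\hat\alpha$ minimizes $\sum_{i=1}^n(\langle f,X_i\rangle-\tilde\eta_i)^2$ over $f\in\mathcal E$.

The minimax constant is the value of a variational problem on the half-line. A *plan* is a quadruple $(w,v,y,z)$ of bounded functions on $[0,\infty)$, with bounded support and finitely many discontinuities, such that $w,v,y\ge0$ and $\Psi(\sqrt{y^2+z^2})<\infty$. Its value at $\ell\in[0,L)$ and its cost are

$$V_\ell=\int_0^\infty\frac{y^2wv}{1+I(\ell z)\,y^2wv}\,du,\qquad \mathbf c=\Big(\int w\,du,\ \int w\,\Psi(\sqrt{y^2+z^2})\,du,\ a^2\!\int u^{2s}v\,du\Big).$$

With vectors compared coordinatewise, set

$$\mathcal C=\sup\{V_\ell:\ 0\le\ell<L,\ \ \mathbf c\le(1,1,L^2-\ell^2)\}\in(0,\infty]. \tag{5}$$

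**Theorem 3.1.** *Assume* (A.1), (A.2) *and, in the unbounded case,* (A.3).

(i) *In the bounded case, and in the unbounded case with $\tau<1/(2s+1)$, the constant $\mathcal C$ is finite and*

$$\mathcal R_n=(\mathcal C+o(1))\,n^{-(2s+1)/(2s+2)}.$$

*The maximal risk of $\hat\alpha$ has the same expansion for suitable deterministic sequences $K_n$ and $\varepsilon_n$.*

(ii) *In the unbounded case with $\tau\ge1/(2s+1)$,*

$$\mathcal R_n=n^{-1/(1+\tau)+o(1)}.$$

*The maximal risk of $\hat\alpha$ has the same form for any fixed $K$ and sufficiently small fixed $\varepsilon$.*

**Corollary 3.1.** *In the bounded case, let $\varphi_\ell$ be the right derivative of the least concave majorant on $[0,\infty)$ of*

$$f_\ell(x)=\max_{|z|\le C_1}\frac{(C_1^2-z^2)x^2}{1+I(\ell z)(C_1^2-z^2)x^2}.$$

*Then*

$$\mathcal C=\sup_{0\le\ell<L}\Big\{\frac{(s+1)\sqrt{L^2-\ell^2}}{a}\Big\}^{1/(s+1)}\Big\{\int_0^\infty\varphi_\ell(x)^{1+1/s}dx\Big\}^{s/(s+1)}. \tag{6}$$

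**Corollary 3.2.** *Consider logistic or log-linear Poisson regression under* (A.1), *with $\mathcal P$ defined by $Ee^{\lambda\|X\|}\le M$, where $\lambda>0$ and $M>1$. Then $\mathcal R_n=O(n^{-\gamma})$ if and only if $\lambda>(2s+1)L$. For $\lambda\le(2s+1)L$, one has $\mathcal R_n=n^{-\lambda/(\lambda+L)+o(1)}$.*

**Corollary 3.3.** *Replace $\mathcal E$ by the class of functions with $\|f\|\le L$ and $|f^{(p')}(x_1)-f^{(p')}(x_2)|\le C_2|x_1-x_2|^{p-p'}$, where $p'\ge0$ is an integer and $p'<p\le p'+1$. In the bounded case, or under* (A.3) *with $\tau<1/(2p+1)$, there is an estimator whose risk is $O(n^{-(2p+1)/(2p+2)})$, uniformly over this class and over $\mathcal P$.*

## 4. Discussion

### 4.1. What is gained over the earlier rate?

Under the boundedness and Hölder conditions of [7], Corollary 3.3 gives a rate that is polynomially faster than each of the terms $n^{-2p/(2p+1)}$ and $\rho$. The bound holds in expectation and needs no concavity of the log-likelihood. Over ellipsoids, Theorem 3.1(i) shows that neither the rate nor its constant can be improved.

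Requiring an injective covariance operator would not change Theorem 3.1. Indeed, mix any law in $\mathcal P$ with a member of $\mathcal P$ that has injective covariance, giving the latter weight $n^{-3}$. The risk of any estimator is then at least $(1-n^{-3})^{n+1}$ times its former value. When $I$ is even, as in Gaussian, logistic and probit regression, one may also require $EX=0$, because the proofs of the lower bounds are unaffected if $X$ is multiplied by an independent random sign.

The results have limits. Our estimator differs from that of [7] and uses the smoothness class, including its radius. Step 2 is a theoretical device and is not meant for computation. Finally, $\mathcal R_n$ is a worst case over $\mathcal P$, and particular designs allow faster rates [6,8].

### 4.2. Why do the tails matter?

The threshold can be read informally as follows. Curves of norm near $t$ may have probability $1/\Psi(t)$, and each may carry information as small as $I_*(t)$. They then act as a sample of effective size $nI_*(t)/\Psi(t)$. Up to powers of $t$, they contribute

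$$\Psi(t)^{-1}\min\big\{1,(nI_*(t)/\Psi(t))^{-\gamma}\big\}$$

to the risk. Moderate values of $t$ dominate when $\gamma(1+\tau)<1$. Beyond that threshold, the dominant curves are those whose effective sample size is about one.

Gaussian curves, such as Brownian motion and the Ornstein–Uhlenbeck process, are unbounded but satisfy (A.2) with $\Psi(t)$ proportional to $e^{\lambda t^2}-1$ for small $\lambda$. For this class, $\tau=0$ in logistic and Poisson regression, so part (i) always applies. In probit regression $\tau=L^2/(2\lambda)$, and the threshold is $\lambda=(2s+1)L^2/2$.

### 4.3. The Gaussian linear model

Suppose that $I\equiv\sigma^{-2}$ and $\|X\|\le C_1$. The supremum in (6) is reached at $\ell=0$, and $f_0$ is a rescaling of $x^2/(1+x^2)$. The concave majorant of the latter function has derivative $1/2$ on $[0,1]$ and $2x/(1+x^2)^2$ afterwards. Hence

$$\mathcal C=\sigma^{2\gamma}\Big\{\frac{(s+1)LC_1}{a}\Big\}^{1/(s+1)}\Big\{2^{-1-1/s}+\int_1^\infty\Big(\frac{2x}{(1+x^2)^2}\Big)^{1+1/s}dx\Big\}^{s/(s+1)}.$$

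For the ball $\|\alpha\|^2+\|\alpha'\|^2\le L^2$, the expression in the last braces equals $1/6+\pi/16$, and

$$\mathcal R_n=(1+o(1))\,\sigma^{3/2}\Big\{LC_1\Big(\frac18+\frac1{3\pi}\Big)\Big\}^{1/2}n^{-3/4}.$$

## 5. Proof of Theorem 3.1

Positive constants $c,C$ may depend on the family, on $\mathcal E$ and on $\Psi$. Subscripts indicate further dependence on $K$ or $\varepsilon$. Limits in $n$ are taken with $K$ and $\varepsilon$ fixed, and all upper bounds are uniform in $\alpha\in\mathcal E$ and $P\in\mathcal P$.

Put $k=n^{1/(2s+2)}$, so that $k/n=n^{-\gamma}$. Let $\mathcal C_K\le\mathcal C$ be the supremum (5) restricted to plans with $y^2+z^2\le K^2$. The theorem rests on five lemmas.

**Lemma 5.1.** *If $\varepsilon\le c_K$, then*

$$E\sum_{\|X_i\|\le K}(\tilde\eta_i-\eta_i)^2\le(1+C_K\varepsilon)E\psi(\hat{\boldsymbol\Sigma})+O(\log^2n).$$

**Lemma 5.2.** *The constant $\mathcal C_K$ is finite, and $E\psi(\hat{\boldsymbol\Sigma})\le\{(1+\varepsilon)^2\mathcal C_K+o(1)\}k$.*

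**Lemma 5.3.** *Apply Step 2 to $m\ge1$ fixed curves of norm at most $t$, where $t\ge1$. Then for every $b\in[0,\gamma]$,*

$$E\sum_i(\tilde\eta_i-\eta_i)^2\le C\{t/\delta(t,1)\}^{2+1/s}\,m^{1-b}I_*(t)^{-b}.$$

**Lemma 5.4.** *One has*

$$E\sup_{f\in2\mathcal E}\Big\{\|f\|_2^2-\frac{(1+\varepsilon)^3}{n}\sum_{i=1}^n\langle f,X_i\rangle^2\Big\}=o(n^{-\gamma}).$$

**Lemma 5.5.** (i) $\liminf n^\gamma\mathcal R_n\ge\mathcal C$, *whether or not $\mathcal C$ is finite.*

(ii) *In the unbounded case, under* (A.3), $\mathcal R_n\ge n^{-1/(1+\tau)+o(1)}$.

We first deduce the theorem. Step 3 projects $(\tilde\eta_i)$ onto a compact convex set that contains $(\eta_i)$. With Lemma 5.4, this gives

$$E\|\hat\alpha-\alpha\|_2^2\le\frac{(1+\varepsilon)^3}{n}E\sum_{i=1}^n(\tilde\eta_i-\eta_i)^2+o(n^{-\gamma}). \tag{7}$$

In the unbounded case, (A.3) implies $\delta(t,1)\ge ct^{-q}$ for $t\ge1$. Since $t_{j+1}-t_j\le t_j^{-q}$, it also implies $I_*(t_{j+1})\ge cI_*(t_j)$. The expected size of shell $j$ is at most $n/\Psi(t_j)$. Lemma 5.3 and Jensen's inequality therefore yield

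$$\frac1nE\sum_{\|X_i\|>K}(\tilde\eta_i-\eta_i)^2\le Cn^{-b}\sum_{j\ge J}j^{2+1/s}\,\Psi(t_j)^{b-1}I_*(t_j)^{-b}. \tag{8}$$

For finite $\tau$, the general term of the series is $\Psi(t_j)^{b(1+\tau)-1+o(1)}$. As $\Psi$ grows faster than every power, the series converges whenever $b(1+\tau)<1$.

In part (i) we may take $b=\gamma$. Then (7), (8) and Lemmas 5.1 and 5.2 give

$$\limsup_n\ n^\gamma\sup_{P,\alpha}E\|\hat\alpha-\alpha\|_2^2\le(1+C_K\varepsilon)(\mathcal C_K+\zeta_K),$$

where $\zeta_K=0$ in the bounded case, and otherwise $\zeta_K$ is finite and tends to zero as $K\to\infty$. Lemma 5.5(i) now shows that $\mathcal C<\infty$. Let $\varepsilon\to0$ and then, in the unbounded case, $K\to\infty$. A diagonal choice of $(K_n,\varepsilon_n)$ gives the upper limit $\mathcal C$, which proves (i).

In part (ii) with $\tau<\infty$, every $b<1/(1+\tau)$ is allowed in (8), so the risk is $O(n^{-b})$ for each such $b$. If $\tau=\infty$, we use the bound $4L^2E\|X\|^2\le C$. In both cases Lemma 5.5(ii) gives the matching lower bound. ∎

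### 5.1. Proof of Lemma 5.1

Given the curves, the conditional mean of $\bar Y_i$ lies between $b_3(\eta_i-\delta/4)$ and $b_3(\eta_i+\delta/4)$. For $|\eta|\le LK$, the moment generating function of $Y$ is uniformly bounded near zero, and $b_3'$ is bounded below on compact sets. Bernstein's inequality and a union bound over the cells give

$$P(\alpha\notin\mathcal G)\le C_{K,\varepsilon}\exp(-c_{K,\varepsilon}\log^2n).$$

Each squared error is at most $4L^2K^2$. Hence this event and the observations set aside contribute $O(\log^2n)$.

Condition now on the curves and on the responses set aside, and suppose that $\alpha\in\mathcal G$. The definition of $\mathcal G$ gives $|\eta_i-\bar\eta_i|\le\delta$ for $i\in S$, so that $b_3(\eta_i)=\mu_i(\eta_i)$. Since $g$ is the projection of $0$ onto the convex set $\mathcal G$,

$$\|\alpha-g\|_{\mathcal E}^2\le\|\alpha\|_{\mathcal E}^2-\|g\|_{\mathcal E}^2\le r^2 .$$

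Let $\boldsymbol\theta$ hold the first $N$ coordinates of $\alpha-g$. Then $\boldsymbol\theta\boldsymbol\theta'$ is feasible in (2), and $\eta_i=\bar\eta_i+\mathbf X_i'\boldsymbol\theta+d_i$ with $|d_i|\le LK/\sqrt n$.

Write $\mathbf B=(\mathbf{Id}+\hat{\boldsymbol\Sigma}\mathbf F)^{-1}$, $\mathbf M=\mathbf B\hat{\boldsymbol\Sigma}$ and $\|\mathbf x\|_{\mathbf G}^2=\mathbf x'\mathbf G\mathbf x$. The matrix $\mathbf M$ is symmetric, $\mathbf B=\mathbf{Id}-\mathbf{MF}$, and therefore $\mathbf B\hat{\boldsymbol\Sigma}\mathbf B'=\mathbf M-\mathbf{MFM}$. The derivative of $\psi$ at $\hat{\boldsymbol\Sigma}$ in a direction $\mathbf E$ is $\mathrm{tr}(\mathbf{GBEB}')$. It is nonpositive for $\mathbf E=\boldsymbol\theta\boldsymbol\theta'-\hat{\boldsymbol\Sigma}$, which means that

$$\|\mathbf B\boldsymbol\theta\|_{\mathbf G}^2+\mathrm{tr}(\mathbf{GMFM})\le\mathrm{tr}(\mathbf{GM})=\psi(\hat{\boldsymbol\Sigma}). \tag{9}$$

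Put $\mathbf h=\hat{\boldsymbol\theta}-\boldsymbol\theta$ and $\xi_i=Y_i-b_3(\eta_i)$. Because $|\mu_i'/b_3'(\bar\eta_i)-1|\le\varepsilon$ on the whole line,

$$Y_i-\mu_i(\bar\eta_i+\mathbf X_i'\hat{\boldsymbol\theta})=\xi_i+b_3'(\bar\eta_i)(\rho_i-\mathbf X_i'\mathbf h),\qquad|\rho_i|\le\varepsilon|\mathbf X_i'\mathbf h|+2|d_i|.$$

Set $\mathbf U=\sum_Sb_1'(\bar\eta_i)\xi_i\mathbf X_i$ and $\mathbf Q=\sum_SI(\bar\eta_i)\rho_i\mathbf X_i$. The first-order condition for (3) reads $\hat{\boldsymbol\theta}=\hat{\boldsymbol\Sigma}(\mathbf U+\mathbf Q-\mathbf{Fh})$, that is,

$$\mathbf h=(\mathbf{MU}-\mathbf B\boldsymbol\theta)+\mathbf{MQ}. \tag{10}$$

The vector $\mathbf U$ is conditionally centred, with covariance at most $(1+\varepsilon)^2\mathbf F$. By (9), the conditional expectation of $\|\mathbf{MU}-\mathbf B\boldsymbol\theta\|_{\mathbf G}^2$ is at most $(1+\varepsilon)^2\psi(\hat{\boldsymbol\Sigma})$.

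For the last term of (10), let $\mathbf D$ have rows $I(\bar\eta_i)^{1/2}\mathbf X_i'$. Then $\mathbf F=\mathbf D'\mathbf D$, and $\mathbf{DMD}'=(\mathbf{Id}+\mathbf D\hat{\boldsymbol\Sigma}\mathbf D')^{-1}\mathbf D\hat{\boldsymbol\Sigma}\mathbf D'$ is a contraction. Consequently

$$\|\mathbf{MQ}\|_{\mathbf G}\le C_K\|\mathbf{DMQ}\|\le C_K\Big\{\sum_SI(\bar\eta_i)\rho_i^2\Big\}^{1/2}\le C_K(\varepsilon\|\mathbf h\|_{\mathbf G}+1).$$

For small $\varepsilon$, (10) thus gives $\|\mathbf h\|_{\mathbf G}\le(1+C_K\varepsilon)\|\mathbf{MU}-\mathbf B\boldsymbol\theta\|_{\mathbf G}+C_K$. Truncation does not increase the errors, so $\{\sum_S(\tilde\eta_i-\eta_i)^2\}^{1/2}\le\|\mathbf h\|_{\mathbf G}+LK$. We conclude by squaring, using

$$(x+y)^2\le(1+\varepsilon)x^2+(1+\varepsilon^{-1})y^2, \tag{11}$$

and taking expectations. ∎

### 5.2. Proof of Lemma 5.2

The matrices $\mathbf G$, $\mathbf F$ and $\mathbf A$ need not commute. We show that $\psi(\hat{\boldsymbol\Sigma})$ is nevertheless dominated by the value of a plan. All plans in this proof satisfy $y^2+z^2\le K^2$.

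The integrand of $V_\ell$ is at most $C_K\min(1,w+v)$. Splitting the integral at $u=1$ gives $V_\ell\le C_K(1+\int w+\int u^{2s}v)$, so $\mathcal C_K<\infty$.

Fix the data. If $r=0$, then $\psi(\hat{\boldsymbol\Sigma})=0$. Otherwise put

$$\ell=\|g\|,\qquad\bar\Psi=\max\Big\{1,\frac1n\sum_S\Psi(\|X_i\|)\Big\},\qquad\mathbf c^*=(1,\bar\Psi,r^2).$$

Let $W(\mathbf c)$ be the supremum of $V_\ell$ over plans of cost at most $\mathbf c$. Since $r^2\le L^2-\ell^2$, dividing $w$ by $\bar\Psi$ shows that $W(\mathbf c^*)\le\bar\Psi\,\mathcal C_K$.

*Multipliers.* On $(0,\infty)^3$, the function $W$ is positive, finite and nondecreasing. It is also concave, by a classical convexification argument (compare [1]). Given two plans, use the first on a fixed proportion of each interval of a fine regular grid and the second on the rest. As the mesh tends to zero, the value and the cost converge to the corresponding convex combinations. Multiplying $w$ and $v$ by a factor tending to one restores feasibility.

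Take a supergradient of $W$ at $\mathbf c^*$ and increase its coordinates slightly. This gives $\boldsymbol\kappa=(\kappa_0,\kappa_1,\kappa_2)\in(0,\infty)^3$ such that every plan satisfies

$$V_\ell-\boldsymbol\kappa'\mathbf c\le(1+\varepsilon)W(\mathbf c^*)-\boldsymbol\kappa'\mathbf c^*. \tag{12}$$

The null plan shows that $\boldsymbol\kappa'\mathbf c^*\le(1+\varepsilon)W(\mathbf c^*)$.

*A weighted trace inequality.* Let $g_0$ be a unit vector with $g=\ell g_0$, and let $\mathbf g_0$ hold its first $N$ coordinates. For $i\in S$, put

$$z_i=\langle g_0,X_i\rangle,\quad y_i=\|X_i-z_ig_0\|,\quad\mathbf V_i=\mathbf X_i-z_i\mathbf g_0,\quad\pi_i=\kappa_0+\kappa_1\Psi(\|X_i\|).$$

Then $\bar\eta_i=\ell z_i$, $y_i^2+z_i^2=\|X_i\|^2$ and $\|\mathbf V_i\|\le y_i$. Indices with $y_i=0$ are omitted below. Define $\mathbf T=\sum_i\pi_i\mathbf V_i\mathbf V_i'/y_i^2$ and $\mathbf R=\hat{\boldsymbol\Sigma}^{1/2}$, and let $\sigma_1^2\ge\dots\ge\sigma_N^2$ be the eigenvalues of $\mathbf{RTR}$. We claim that

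$$\sum_ja_j\sigma_j\le\{\mathrm{tr}\,\mathbf T\cdot\mathrm{tr}(\mathbf A^2\hat{\boldsymbol\Sigma})\}^{1/2}\le r\{n(\kappa_0+\kappa_1\bar\Psi)\}^{1/2}. \tag{13}$$

The second inequality is immediate. The first is a factorization bound for weighted nuclear norms (compare [13]), which we derive as follows. Bhatia and Kittaneh [4] proved that the decreasingly ordered singular values of square matrices satisfy $2s_j(\mathbf P_1\mathbf P_2')\le s_j(\mathbf Z)$, where $\mathbf Z=\mathbf P_1'\mathbf P_1+\mathbf P_2'\mathbf P_2$. Since the $a_j$ are nondecreasing, $\sum_ja_js_j(\mathbf Z)\le\mathrm{tr}(\mathbf{AZ})$. Taking $\mathbf P_1=\mathbf T^{1/2}\mathbf A^{-1/2}$ and $\mathbf P_2=x\mathbf R\mathbf A^{1/2}$ gives

$$2x\sum_ja_j\sigma_j\le\mathrm{tr}\,\mathbf T+x^2\,\mathrm{tr}(\mathbf A^2\hat{\boldsymbol\Sigma}),$$

and it remains to optimize over $x>0$.

*Comparison of eigenvalues.* We have $\psi(\hat{\boldsymbol\Sigma})=\sum_j\lambda_j$, where $\lambda_1\ge\dots\ge\lambda_N$ are the generalized eigenvalues of $\mathbf{RGR}$ with respect to $\mathbf{Id}+\mathbf{RFR}$. Each is at most $1/I_*(K)$.

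Consider unit vectors $\mathbf e$ orthogonal to $\mathbf{Rg}_0$ and to the first $j-1$ eigenvectors of $\mathbf{RTR}$. These are at most $j$ linear constraints. With $x_i=(\mathbf e'\mathbf{RV}_i)^2/y_i^2$, we have $\sum_i\pi_ix_i\le\sigma_j^2$. Hence

$$\frac{\mathbf e'\mathbf{RGR}\mathbf e}{1+\mathbf e'\mathbf{RFR}\mathbf e}=\frac{\sum_iy_i^2x_i}{1+\sum_iI(\ell z_i)y_i^2x_i}\le\max_i\frac{y_i^2\sigma_j^2}{\pi_i+I(\ell z_i)y_i^2\sigma_j^2}. \tag{14}$$

For $\sigma_j>0$, the inequality follows on replacing the $1$ in the denominator by $\sum_i\pi_ix_i/\sigma_j^2$. For $\sigma_j=0$, all the $x_i$ vanish. By the Courant–Fischer theorem, the right side of (14) bounds $\lambda_{j+1}$.

*Construction of a plan.* Choose $j_0$ such that $a^2j^{2s}\le(1+\varepsilon)a_j^2$ for $j\ge j_0$, and put $h=\sqrt{\kappa_2}\,k^{-s}$. For each $j_0\le j<N$ with $\sigma_j>0$, take an index $i$ attaining the maximum in (14). On $[(j-1)/k,j/k)$, set

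$$y=y_i,\qquad z=z_i,\qquad w=ha_j\sigma_j/\pi_i,\qquad v=\sigma_j/(ha_j).$$

The plan vanishes elsewhere. As $wv=\sigma_j^2/\pi_i$, we get $\psi(\hat{\boldsymbol\Sigma})\le j_0/I_*(K)+kV_\ell$. By (13) and $k^{s+1}=\sqrt n$,

$$\boldsymbol\kappa'\mathbf c\le\frac{2(1+\varepsilon)h}{k}\sum_ja_j\sigma_j\le2(1+\varepsilon)\{\kappa_2r^2(\kappa_0+\kappa_1\bar\Psi)\}^{1/2}\le(1+\varepsilon)\boldsymbol\kappa'\mathbf c^*.$$

Now (12) yields $V_\ell\le(1+\varepsilon)^2W(\mathbf c^*)\le(1+\varepsilon)^2\bar\Psi\,\mathcal C_K$.

Finally, the variables $\Psi(\|X_i\|)1\{\|X_i\|\le K\}$ have mean at most one and are bounded by $\Psi(K)$. Thus $E\bar\Psi\le1+\Psi(K)/\sqrt n$, which completes the proof. ∎

### 5.3. Proof of Lemma 5.3

The loss never exceeds $4L^2t^2m$, which settles the case $m\iota<1$. Suppose that $m\iota\ge1$. It then suffices to treat $b=\gamma$.

We first bound $|\mathcal N|$. For every integer $j\ge1$, the set $\mathcal E$ is covered by at most $e^j$ balls of radius $Cj^{-s}$ [14]. The map $f\mapsto(\langle f,X_i\rangle)_i$ has Hilbert–Schmidt norm at most $t\sqrt m$. By Sudakov's inequality [15, Theorem 3.18], the image of the unit ball is therefore covered by at most $e^j$ Euclidean balls of radius $Ct\sqrt{m/j}$.

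Combining the two coverings splits $\mathcal E$ into at most $e^{2j}$ pieces. Each has diameter at most $Cj^{-s}$, and its image has diameter at most $Ct\sqrt m\,j^{-s-1/2}$. Choose one point in each piece, with $j$ just large enough for (4). Since $(m/\varrho^2)^{1/(2s+1)}=\iota\varrho^2\ge1$, we find

$$\log|\mathcal N|\le C(t/\delta)^{1/s}+C(t^2m/\varrho^2)^{1/(2s+1)}\le C(t/\delta)^{1/s}\iota\varrho^2. \tag{15}$$

Let $f\in\mathcal N$ satisfy (4) for $\beta=\alpha$. Consider one term of $T(h,f)$ and drop the index $i$. Put $x=\langle f,X\rangle$, $u=\iota\Delta/\{16b_3'(\bar x)\}$, and

$$\Omega(\eta)=\log E_\eta\exp[u\{Y-b_3(\bar x)\}].$$

We claim that, whenever $|\eta-x|\le\delta/2$,

$$\Omega(\eta)\le\iota\{(\eta-x)^2-\Delta^2/256\}. \tag{16}$$

By symmetry, assume $\Delta>0$. Then $x\le\bar x-\Delta/2$ and $0<u\le b_1'(\bar x)\Delta/16$. The function $\Omega$ is nondecreasing, because (1) has monotone likelihood ratio. For $\eta\in[\bar x-\delta/4,\bar x+\delta/2]$, the definition of $\delta$ gives $b_1(\eta)+u\le b_1(\eta+\Delta/8)$. Convexity of the cumulant function then yields

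$$\Omega(\eta)\le u\{b_3(\eta+\Delta/8)-b_3(\bar x)\}.$$

If $\eta\le\bar x-\Delta/4$, it follows that

$$\Omega(\eta)\le\Omega(\bar x-\Delta/4)\le-ub_3'(\bar x)\Delta/16=-\iota\Delta^2/256 .$$

Otherwise $d=\eta-x$ satisfies $\Delta/4<d\le\delta/2$ and $\eta+\Delta/8\le\bar x+d$. Then

$$\Omega(\eta)\le2ub_3'(\bar x)d=\iota\Delta d/8\le\iota d^2/2\le\iota(d^2-\Delta^2/256).$$

This proves (16).

Define

$$D(h)=\sum_i\min\{\delta^2,\langle h-f,X_i\rangle^2\},\qquad\Xi=\max_{h\in\mathcal N}\{T(h,f)+\iota D(h)/256\}.$$

Independence, (4) and (16) give $Ee^\Xi\le|\mathcal N|e^{\iota\varrho^2}$, so $E\Xi\le\log|\mathcal N|+\iota\varrho^2$. By antisymmetry and the definition of $\hat f$,

$$\iota D(\hat f)/256\le\Xi+T(f,\hat f)\le\Xi+\max_hT(h,f)\le2\Xi .$$

Since $|\langle\hat f-f,X_i\rangle|\le2Lt$, the loss is at most $2\varrho^2+C(t/\delta)^2D(\hat f)$. Taking expectations and using (15) proves the lemma. ∎

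### 5.4. Proof of Lemma 5.4

Let $t=k^{1/4}$. By (A.2), $E[\|X\|^21\{\|X\|>t\}]\le\sup_{x>t}x^2/\Psi(x)=O(1/n)$. So larger curves contribute $O(1/n)$ to $\|f\|_2^2$, uniformly on $2\mathcal E$.

Put $\mathbf Z_i=t^{-2}\mathbf X_i\mathbf X_i'1\{\|X_i\|\le t\}$. Its eigenvalues lie in $[0,1]$, and hence

$$\log Ee^{-\varepsilon\mathbf Z_i}\preceq Ee^{-\varepsilon\mathbf Z_i}-\mathbf{Id}\preceq-(1-e^{-\varepsilon})E\mathbf Z_i\preceq-\frac{\varepsilon}{1+\varepsilon}E\mathbf Z_i .$$

For a fixed symmetric matrix $\mathbf H$ and a random symmetric matrix $\mathbf Z$, one has $E\,\mathrm{tr}\,e^{\mathbf H+\mathbf Z}\le\mathrm{tr}\exp(\mathbf H+\log Ee^{\mathbf Z})$ [23, Corollary 3.3]. Applying this $n$ times gives

$$E\,\mathrm{tr}\exp\Big(\frac{n\varepsilon}{1+\varepsilon}E\mathbf Z_1-\varepsilon\sum_i\mathbf Z_i\Big)\le N .$$

Let $\Xi$ be the positive part of the largest eigenvalue of the exponent. Then $E\Xi\le\log(N+1)=O(\log n)$, and

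$$E\mathbf Z_1\preceq\frac{1+\varepsilon}{n}\sum_i\mathbf Z_i+\frac{2\Xi}{n\varepsilon}\mathbf{Id}.$$

For $f\in2\mathcal E$ and $\|x\|\le t$, keeping only $N$ coordinates changes $\langle f,x\rangle$ by at most $2Lt/\sqrt n$. Two applications of (11) therefore bound the supremum in the lemma by $C_\varepsilon t^2(1+\Xi)/n$. The expectation of this is $O(\sqrt k\log n/n)=o(n^{-\gamma})$. ∎

### 5.5. Proof of Lemma 5.5

(i) We use the van Trees inequality, as Belitser and Levit [3] did for Pinsker's theorem. Fix $\ell$ and a plan that is feasible in (5). At an arbitrarily small loss in value, we may assume that the plan vanishes near zero and that all three constraints are strict.

Write $w_j,v_j,y_j,z_j$ for its values at $j/k$, and keep the indices with $v_j>0$. They are all of order $k$. Let $X$ take each of the two values

$$z_je_1\pm y_je_j$$

with probability $w_j/(2k)$, and let $X=0$ with the remaining probability. By convergence of Riemann sums, this law belongs to $\mathcal P$ for large $n$.

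Consider the coefficients

$$\alpha_\omega=\ell e_1+\sum_j(v_jk^{-2s-1})^{1/2}\omega_je_j .$$

We have $\|\alpha_\omega\|_{\mathcal E}^2=\ell^2+Q(\omega)$, where $Q(\omega)=\sum_jq_j\omega_j^2$ and $q_j=a_j^2v_jk^{-2s-1}$. Moreover $\max_jq_j=O(1/k)$, and $\sum_jq_j$ tends to the third cost $c_2$, which is less than $L^2-\ell^2$.

Take a smooth function $\chi$ with values in $[0,1]$, equal to one on a neighbourhood of $[0,c_2]$ and to zero on $[L^2-\ell^2,\infty)$. Give $\omega$ the density $Z^{-1}\phi(\omega)\chi(Q(\omega))^2$, where $\phi$ is the standard normal density. This prior has compact support, on which $\alpha_\omega\in\mathcal E$. Under $\phi$ the variance of $Q$ is $O(1/k)$, so $Z\to1$. The Fisher information of the prior in coordinate $j$ is

$$Z^{-1}\int\omega_j^2\{4q_j\chi'(Q)-\chi(Q)\}^2\phi(\omega)\,d\omega\le1+o(1).$$

On the support of the prior, $|\langle\alpha_\omega,e_j\rangle|\le L/a_j\to0$. The information of the sample about $\omega_j$ is thus $(1+o(1))I(\ell z_j)y_j^2w_jv_j$, uniformly in $j$ and $\omega$.

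The van Trees inequality [12] bounds the Bayes mean squared error for $\omega_j$ from below by the reciprocal of the sum of the prior information and the averaged sample information. For any estimator $\hat\alpha$, define $\hat\omega_j$ by $\langle\hat\alpha,e_j\rangle=(v_jk^{-2s-1})^{1/2}\hat\omega_j$. The two signs in the design cancel the cross terms in the loss, so

$$\|\hat\alpha-\alpha_\omega\|_2^2\ge\frac1n\sum_jy_j^2w_jv_j(\hat\omega_j-\omega_j)^2 .$$

Therefore

$$\mathcal R_n\ge\frac{1-o(1)}{n}\sum_j\frac{y_j^2w_jv_j}{1+I(\ell z_j)y_j^2w_jv_j}=(V_\ell+o(1))\,n^{-\gamma}.$$

Taking the supremum over $\ell$ and over plans proves (i).

(ii) Let $t$ solve $\Psi(t)=nI_*(t)$. Then $t\to\infty$ and $\log n/\log\Psi(t)\to1+\tau$. Let $X=te_1$ with probability $1/\Psi(t)$, and $X=0$ otherwise.

Choose $x_0$ minimizing $I$ on $[-Lt,Lt]$, and $x_1$ in this interval with $|x_1-x_0|=t^{-q}$. The coefficients $x_0e_1/t$ and $x_1e_1/t$ belong to $\mathcal E$, and their squared distance in $\|\cdot\|_2$ is $t^{-2q}/\Psi(t)$. By (A.3), the symmetrized Kullback–Leibler divergence between the two laws of the sample is

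$$\frac{n}{\Psi(t)}\{b_1(x_1)-b_1(x_0)\}\{b_3(x_1)-b_3(x_0)\}\le\frac{CnI_*(t)}{\Psi(t)}=C .$$

For two hypotheses with bounded divergence, the minimax squared error is at least a constant times their squared distance [24, Theorem 2.2]. Hence $\mathcal R_n\ge ct^{-2q}/\Psi(t)=\Psi(t)^{-1+o(1)}=n^{-1/(1+\tau)+o(1)}$. ∎

### 5.6. Proofs of the corollaries

*Corollary 3.1.* Fix $\ell$, put $r=\sqrt{L^2-\ell^2}$, and let $\bar f_\ell$ be the least concave majorant of $f_\ell$. Since $f_\ell(x)\le C\min(x,1)$, we have $\bar f_\ell(0)=0$, and $\varphi_\ell$ is nonnegative, nonincreasing, bounded and integrable.

For a feasible plan, put $x=\sqrt{wv}$, and let $m(\xi)$ be the Lebesgue measure of $\{x>\xi\}$. The Cauchy–Schwarz inequality gives $a\int u^sx\,du\le r$. Integrating over level sets, we obtain

$$V_\ell\le\int\bar f_\ell(x(u))\,du=\int\varphi_\ell(\xi)m(\xi)\,d\xi,\qquad\int\frac{m(\xi)^{s+1}}{s+1}\,d\xi\le\int u^sx\,du\le\frac ra .$$

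Hölder's inequality now shows that $\mathcal C$ is at most the right side of (6).

Conversely, take $x$ nonincreasing, with $m$ proportional to $\varphi_\ell^{1/s}$ and $a\int u^sx\,du=r$. Then $\int\bar f_\ell(x)\,du$ equals the expression under the supremum in (6). Approximate $x$ from below by step functions that vanish near zero, so that the constraint becomes strict. On each step, alternate finely between two values whose mean is the value of that step and whose mean image under $f_\ell$ is nearly $\bar f_\ell(x)$.

This produces step functions $\tilde x$ with $a\int u^s\tilde x\,du\le r$ and with $\int f_\ell(\tilde x)\,du$ arbitrarily close to $\int\bar f_\ell(x)\,du$. Take $w=au^s\tilde x/r$ and $v=r\tilde x/(au^s)$. Where $\tilde x>0$, let $z$ attain the maximum in $f_\ell(\tilde x)$ and put $y^2=C_1^2-z^2$. This plan is feasible and has value $\int f_\ell(\tilde x)\,du$. ∎

*Corollary 3.2.* Take $\Psi(t)=(e^{\lambda t}-1)/(M-1)$. In both models $I(\eta)\asymp e^\eta$ for $\eta\le0$, and $I_*(t)\asymp e^{-Lt}$. So (A.3) holds with $q=0$ and $\tau=L/\lambda$. Theorem 3.1 gives every assertion except the failure of $O(n^{-\gamma})$ at $\lambda=(2s+1)L$. By Lemma 5.5(i), it suffices to show that $\mathcal C=\infty$ there.

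For a large integer $m$, let $\ell=L-1/m$. For each of the $m$ levels $t=m+i/L$, $1\le i\le m$, put $u_t=m^{-1/(s+1)}e^{-Lt}$. The intervals $[u_t,2u_t]$ are disjoint. On the interval of level $t$, set

$$z=-t,\qquad y=\sqrt m,\qquad w=\frac{c_0e^{-\lambda t}}{mu_t},\qquad v=\frac{c_0}{m^2u_t^{2s+1}}.$$

Since $\sqrt{y^2+z^2}\le t+1/2$, the cost is at most $Cc_0(1,1,1/m)$. Also $L^2-\ell^2\ge L/m$, so the plan is feasible for a small $c_0$ independent of $m$.

At level $t$ we have $y^2wv=c_0^2e^{Lt}$ and $I(\ell z)\asymp e^{-Lt}$. Each level therefore contributes at least $cu_te^{Lt}=cm^{-1/(s+1)}$ to the value. Thus $\mathcal C\ge cm^{s/(s+1)}$ for all large $m$. ∎

*Corollary 3.3.* The proofs of Lemmas 5.3 and 5.4 and of (7) use only three properties of $\mathcal E$:

- it is compact, convex, symmetric and contained in the ball of radius $L$;
- for each $j\ge1$, it is covered by at most $e^j$ balls of radius $Cj^{-s}$;
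- it lies within distance $O(n^{-1/2})$ of a subspace whose dimension is polynomial in $n$.

The Hölder class has these properties with $s=p$, by [14] and piecewise polynomial approximation. Use this class in Steps 2 and 3, and treat the curves with $\|X_i\|\le K$ as one more group in Step 2, with $t=\max(K,1)$. Lemma 5.3 with $b=\gamma$, together with (7) and (8), gives the result. ∎
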